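# Dynamic programming for partially observed Markov processes with positive densities: a golden ratio threshold for return time moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borkar and Budhiraja (Stochastic Process. Appl. 112 (2004) 79) derived the dynamic programming equation for ergodic control under partial observations from Liapunov conditions that force a square integrable return time. For bounded continuous cost, compact control space and a positive transition density continuous in the current state and control, we show that a Liapunov bound on a return time moment of any order $\gamma>(1+\sqrt5)/2$ suffices. For $1<\gamma<(1+\sqrt5)/2$, the equation may have no solution dominated by the Liapunov function. Existence at the critical order is left open.

## 1. Introduction

Borkar and Budhiraja (2004, Theorem 4.1), building on Borkar (2003), obtained the dynamic programming equation for ergodic control of a partially observed Markov chain in Euclidean space with a positive continuous transition density. Their two Liapunov conditions make the return time $\tau$ to a ball square integrable. Under complete observations, relative values are controlled by the first moment of $\tau$. We show that when the state is hidden, the critical moment is

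$$\gamma_0=\frac{1+\sqrt5}{2}.$$

We assume a bounded continuous cost, a compact control space, and a positive transition density continuous in the current state and control. We also assume $E_x[\tau^\gamma]\le\mathscr V(x)$ under all policies, where $\mathscr V$ has compact sublevel sets and expected increments bounded above. For $\gamma>\gamma_0$, Theorem 4.1 gives a concave solution on the laws that integrate $\mathscr V$, and its minimizers are optimal. On sets of laws with bounded $\mathscr V$-moment, this solution is Hölder continuous in total variation with every exponent below

$$\theta(\gamma)=1-\frac1\gamma-\frac1{\gamma^2}.$$

Theorem 5.1 shows that the result is false for $1<\gamma<\gamma_0$, and that the underlying Hölder estimate is false for exponents above $\theta(\gamma)$.

For finite state spaces, solvability has been obtained from reachability conditions on the filter by Platzman (1980), Hsu et al. (2006) and Hsu (2026). Runggaldier and Stettner (1994) and Stettner (2019) treat general spaces, but need transition laws that are uniformly comparable over all states. Demirci et al. (2024) use a contraction property of the filter on a compact state space. These results give bounded solutions. For unbounded state spaces with only Liapunov stability, the closest result known to us remains that of Borkar and Budhiraja (2004). Its hypotheses imply ours with $\gamma=2$. We do not need its likelihood ratio condition or its growth condition on expected Liapunov values, and we allow degenerate observations.

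That paper uses a coupling method originating in Borkar (2000), for which see also the correction in Borkar (2007). Our proof does not use coupling. It borrows two classical ideas: Platzman's use of concavity and domination of measures, and the Athreya–Ney–Nummelin splitting (Meyn and Tweedie, 1993, Chapter 5). We split a single chain, and only at times when the filter also gives substantial mass to the recurrent set. A moment bound for the resulting random time yields a Hölder estimate whose constant involves the unknown size of the relative value function. A second step bounds that size.

The exponent has a simple heuristic explanation. An excursion of length $n$ has probability about $n^{-\gamma}$. While it lasts, the filter entertains other histories, which start an excursion of length $m$ with probability about $nm^{-\gamma}$. The two events can be confused when $m\approx n^{1+1/\gamma}$, and the confusion can last $m$ steps. The expected loss $n^{1+1/\gamma-\gamma}$ decays exactly when $\gamma>\gamma_0$.

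Section 2 gives the model and assumptions. Section 3 treats the discounted problem and introduces the splitting time, whose moments are estimated in Appendix A. Section 4 derives the equation, and Section 5 contains the counterexamples.

## 2. The control problem

The state space $S$ and observation space $W$ are Polish, and the control space $U$ is compact metric. The space $\mathscr P(S)$ of probability measures carries the weak topology. We write $\mu(f)=\int f\,d\mu$, and $\|\cdot\|$ for the total variation norm. Given the past up to time $n$, the next state and observation $(X_{n+1},Y_{n+1})$ have law $p(X_n,Z_n,dz,dy)$, where $Z_n$ is the control.

**(A1)** For some $\Lambda\in\mathscr P(S\times W)$,
$$p(x,u,dz,dy)=\varphi(x,u,z,y)\Lambda(dz,dy),$$
where $\varphi$ is Borel, strictly positive, and continuous in $(x,u)$ for each $(z,y)$.

A control is *admissible* if each $Z_n$ is drawn from a stochastic kernel given $Y_1,\dots,Y_n,Z_0,\dots,Z_{n-1}$. This covers the wide sense admissible controls of Borkar and Budhiraja (2004), under which $Z_n$ is conditionally independent of $X_0,\dots,X_n$ given these variables. A *policy* $\zeta$ is a control of the form $Z_n=\zeta_n(Y_1,\dots,Y_n)$ with $\zeta_n$ Borel. Fixing its first few arguments gives another policy, called a *continuation* of $\zeta$. The cost to be minimized is

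$$\limsup_{n\to\infty}\frac1n\sum_{m<n}E[k(X_m,Z_m)],\tag{1}$$

where $k\in C_b(S\times U)$. We normalize so that $0\le k\le1$, and put $\bar k(\pi,u)=\pi(k(\cdot,u))$.

Disintegrate $\Lambda(dz,dy)=\lambda_y(dz)\eta(dy)$, and set

$$f_{\pi,u}(z,y)=\int\varphi(x,u,z,y)\pi(dx),\qquad \bar f_{\pi,u}(y)=\int f_{\pi,u}(z,y)\lambda_y(dz),$$

$$F(\pi,u,y)(dz)=f_{\pi,u}(z,y)\lambda_y(dz)/\bar f_{\pi,u}(y).$$

On the null set where the denominator is infinite, let $F$ be a fixed Dirac measure. The conditional law $\pi_n$ of $X_n$ given $\mathscr Y_n=\sigma(Y_m,Z_m,\ m\le n)$ satisfies $\pi_{n+1}=F(\pi_n,Z_n,Y_{n+1})$. It is a controlled Markov chain with running cost $\bar k$ and transition operator

$$\Phi h(\pi,u)=\int h(F(\pi,u,y))\,\bar f_{\pi,u}(y)\,\eta(dy).$$

Our stability assumption involves a number $\gamma>1$.

**(A2)** There are a function $\mathscr V:S\to[1,\infty)$ with compact sublevel sets, a compact set $B$, and a finite $b\ge\sup_B\mathscr V$ such that, for all $x$, $u$ and all policies $\zeta$,

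$$\int\mathscr V(z)\,p(x,u,dz,W)\le\mathscr V(x)+b,\qquad E^\zeta_x[\tau^\gamma]\le\mathscr V(x),\tag{2}$$

where $\tau=\min\{n\ge1:X_n\in B\}$.

Put

$$v=\mathscr V^{1/\gamma},\qquad\langle\pi\rangle=\pi(\mathscr V)^{1/\gamma},\qquad\mathscr K_M=\{\pi:\pi(\mathscr V)\le M\},\qquad\mathscr P_0=\bigcup_M\mathscr K_M .$$

Each $\mathscr K_M$ is compact. If $\pi_0\in\mathscr P_0$, then $\pi_n(\mathscr V)-bn$ is a $\mathscr Y_n$-supermartingale, so the filter stays in $\mathscr P_0$.

**Remark.** (i) The hypotheses of Borkar and Budhiraja (2004) imply (A1), and (A2) with $\gamma=2$ and the same $\mathscr P_0$. For (A1), replace their reference measure by an equivalent probability measure.

For (A2), their conditions (8) and (9) provide continuous functions $V_1,V_2$ tending to infinity. Their drifts are bounded above, and are at most $-\varepsilon_0$ and $-V_1$, respectively, off a closed ball $B$. Enlarge $B$ so that $V_1\ge|\min V_1|$ off $B$. For $x\notin B$, optional stopping gives $E_x\tau\le2V_1(x)/\varepsilon_0$, and hence

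$$E_x\tau^2\le2E_x\sum_{n<\tau}(\tau-n)\le\frac4{\varepsilon_0}E_x\sum_{n<\tau}V_1(X_n)\le\frac4{\varepsilon_0}\big(V_2(x)-\min V_2\big).$$

Conditioning on the first step bounds $E_x\tau^2$ on $B$. Thus $\mathscr V=c_1+c_2V_2$ works for suitable constants.

(ii) Suppose the drift of $\mathscr V$ is bounded above and is at most $-c_1\mathscr V^{1-1/\gamma}$ off $B$, as in Jarner and Roberts (2002). Then a multiple of $\mathscr V$ satisfies (2). Indeed, $w\mapsto(w^{1/\gamma}+a)^\gamma$ is concave for $a\ge0$, so from $x\notin B$ the process $(v(X_n)+c_1n/\gamma)^\gamma$ is a supermartingale up to $\tau$.

For example, let

$$X_{n+1}=X_n-2\tanh X_n+Z_n+\xi_{n+1},\qquad|Z_n|\le1,$$

with $\xi_n$ i.i.d. symmetric stable of index $s\in(\gamma_0,2)$. Let $Y_n$ be generated from $X_n$ by any Borel kernel. Then (A1) holds. For $\gamma\in(\gamma_0,s)$, the inequality $E|x+\xi_1|^\gamma\le|x|^\gamma+E|\xi_1|^\gamma$ gives the above drift for $1+|x|^\gamma$. Here $E_x\tau^2=\infty$, because jumps have infinite variance and a return from $z$ takes time of order $|z|$.

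## 3. The vanishing discount limit

We assume (A1) and (A2). The first lemma is of a known type (cf. Kara et al., 2019). We include its proof because inequality (4) is needed later.

**Lemma 3.1.** *The map $(\pi,u)\mapsto f_{\pi,u}\in L^1(\Lambda)$ is continuous, and the kernel $\Phi$ is weakly continuous.*

**Proof.** If $(\pi^j,u^j)\to(\pi,u)$, then $\liminf f_{\pi^j,u^j}\ge f_{\pi,u}$ pointwise, by the portmanteau theorem. All these functions have integral one, so they converge in $L^1(\Lambda)$.

For two pairs $(\pi,u)$ and $(\pi',u')$, denote the densities by $f,f'$ and the posteriors by $\pi_y,\pi'_y$. The triangle inequality gives

$$\int|\bar f-\bar f'|\,d\eta\le\|f-f'\|_1,\qquad\int(\bar f\wedge\bar f')\|\pi_y-\pi'_y\|\,d\eta\le2\|f-f'\|_1,\tag{3}$$

$$\begin{aligned}|\Phi h(\pi,u)-\Phi h(\pi',u')|\le\int\Big[&(\bar f\wedge\bar f')|h(\pi_y)-h(\pi'_y)|\\&+(\bar f-\bar f')^+|h(\pi_y)|+(\bar f'-\bar f)^+|h(\pi'_y)|\Big]d\eta .\end{aligned}\tag{4}$$

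Apply these to bounded $h$ that are Lipschitz for the bounded Lipschitz metric, which is dominated by $\|\cdot\|$. $\square$

For $\alpha\in[\frac12,1)$, define

$$J^\zeta_\alpha(x)=E^\zeta_x\sum_{n\ge0}\alpha^nk(X_n,Z_n),\qquad V_\alpha(\pi)=\inf_\zeta\pi(J_\alpha^\zeta).$$

Clearly $V_\alpha$ is concave. For a weakly continuous kernel, compact control space and bounded continuous cost, discounted dynamic programming (Bertsekas and Shreve, 1978, Chapters 9 and 10) gives the following. The value function is continuous and satisfies $V_\alpha=\min_u[\bar k+\alpha\Phi V_\alpha]$. A Borel minimizer exists, and using it at every step is optimal.

Fix such a minimizer, and call the policy it generates from $\pi$ *the optimal policy for $\pi$*. Its continuation at time $n$ is the optimal policy for $\pi_n$. Let $m_\alpha=\min_{x\in B}V_\alpha(\delta_x)$ and $\bar V_\alpha=V_\alpha-m_\alpha$. Then $0\le(1-\alpha)m_\alpha\le1$ and

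$$\bar V_\alpha(\pi)=\min_u\big[\bar k(\pi,u)-(1-\alpha)m_\alpha+\alpha\Phi\bar V_\alpha(\pi,u)\big].\tag{5}$$

**Lemma 3.2.** *For all $x$ and $\zeta$, $\ J^\zeta_\alpha(x)\ge m_\alpha-E_x^\zeta\tau\ge m_\alpha-v(x)$.*

**Proof.** Every continuation costs at least $m_\alpha$ from $X_\tau\in B$. Hence $J^\zeta_\alpha(x)\ge m_\alpha E\alpha^\tau\ge m_\alpha-(1-\alpha)m_\alpha E\tau$. $\square$

The upper bound is the difficult one. For the rest of this section and in Section 4, assume $\gamma>\gamma_0$. Fix $0<\theta<\theta(\gamma)$ and put $r=1/(1-\theta)$, so that

$$1<r<\frac{\gamma^2}{\gamma+1},\qquad\theta+\frac1\gamma<1.\tag{6}$$

Constants $C$ may change from line to line, and depend only on the model and $\theta$.

For each $\varepsilon>0$ there is a compact $K_\varepsilon\supset B$ with

$$E^\zeta_x\,\#\{0\le n<\tau:X_n\notin K_\varepsilon\}\le\varepsilon\qquad\text{for all }x\in B\text{ and all }\zeta.\tag{7}$$

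Indeed, for the set $\{\mathscr V\le R\}$ and any $N$, (2) bounds the left side by $E(\tau-N)^++bN^2/R\le bN^{1-\gamma}+bN^2/R$. Set

$$c=\frac1{4b},\qquad K=K_{c/16},\qquad\psi(z,y)=\min_{x\in K,\,u\in U}\varphi(x,u,z,y)>0,\qquad\bar\psi=\int\psi\,d\Lambda .$$

Fix a policy and an initial law. Call $n$ a *trial* if $X_n\in K$ and $\pi_n(B)\ge c$. Using an independent uniform variable drawn at time $n+1$, declare the trial *successful* with probability

$$\psi(X_{n+1},Y_{n+1})/\varphi(X_n,Z_n,X_{n+1},Y_{n+1}).$$

Let $\mathscr F_n$ be generated by the states, observations and uniform variables up to time $n$. If $n$ is a trial, then

$$P\big(n\text{ is successful},\ (X_{n+1},Y_{n+1})\in(dz,dy)\mid\mathscr F_n\big)=\psi(z,y)\Lambda(dz,dy).\tag{8}$$

Let $\sigma$ be the first successful trial. Then $\sigma+1$ is an $\mathscr F_n$-stopping time. The following estimate is proved in Appendix A.

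**Lemma 3.3.** *For every initial law $\pi\in\mathscr P_0$ and every policy, $\sigma<\infty$ a.s. and*
$$E\big[(\sigma+\langle\pi_\sigma\rangle)^r\big]\le C\langle\pi\rangle^r .$$

## 4. Main results

By Lemma 3.2, the function $R^\zeta=J^\zeta_\alpha-m_\alpha+v$ is nonnegative. For finite measures $\mu$ with $\mu(\mathscr V)<\infty$, put $G_\alpha(\mu)=\inf_\zeta\mu(R^\zeta)$. Thus $G_\alpha(\pi)=\bar V_\alpha(\pi)+\pi(v)$ on $\mathscr P_0$. Define

$$A_\alpha=\sup_{\pi\in\mathscr P_0}\frac{G_\alpha(\pi)}{\langle\pi\rangle}\le1+\frac1{1-\alpha}.$$

**Lemma 4.1.** *Let $\zeta$ be the optimal policy for $\pi\in\mathscr P_0$. For every measure $0\le\mu\le\pi$,*
$$\mu(R^\zeta)\le C(1+A_\alpha)\langle\pi\rangle\,\mu(S)^\theta .$$

**Proof.** Run $\zeta$ from $\pi$, and let $\kappa=(d\mu/d\pi)(X_0)\in[0,1]$. Write $R_{n,y}$ for $R^{\zeta'}$, where $\zeta'$ is the continuation after $(Y_1,\dots,Y_n,y)$. Split the discounted cost at time $\sigma+1$. Since $0\le k\le1$, $\alpha\le1$ and $v\ge0$,

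$$\mu(R^\zeta)\le E\big[\kappa\,\big(v(X_0)+\sigma+1+R_{\sigma,Y_{\sigma+1}}(X_{\sigma+1})\big)\big].\tag{9}$$

The continuation defining $R_{n,y}$ is optimal for $F(\pi_n,Z_n,y)$. At a trial we have $f_{\pi_n,Z_n}\ge c\psi$. Nonnegativity of $R_{n,y}$, Jensen's inequality and (2) then give

$$c\int R_{n,y}(z)\psi(z,y)\,d\Lambda\le\int R_{n,y}(z)f_{\pi_n,Z_n}(z,y)\,d\Lambda=\Phi G_\alpha(\pi_n,Z_n)\le(1+b)A_\alpha\langle\pi_n\rangle .$$

Let $\mathscr E_n\in\mathscr F_n$ be the event that $\sigma\ge n$ and $n$ is a trial. Using (8) twice,

$$E\big[\kappa R_{\sigma,Y_{\sigma+1}}(X_{\sigma+1})\big]\le\frac{(1+b)A_\alpha}{c}\sum_nE\big[\kappa1_{\mathscr E_n}\langle\pi_n\rangle\big]=\frac{(1+b)A_\alpha}{c\bar\psi}E\big[\kappa\langle\pi_\sigma\rangle\big].$$

Insert this in (9) and apply Hölder's inequality. The claim follows from Lemma 3.3 and the bounds $\|\kappa\|_{1/\theta}\le\mu(S)^\theta$ and $\|v(X_0)\|_r\le\langle\pi\rangle$. $\square$

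**Corollary 4.1.** *For $\pi\in\mathscr P_0$ and $0\le\mu\le\pi$,*
$$0\le G_\alpha(\pi)-G_\alpha(\mu)\le C(1+A_\alpha)\langle\pi\rangle\|\pi-\mu\|^\theta .$$

**Proof.** Let $\mu_t=\mu+t(\pi-\mu)$ and $s_t=\mu_t(S)\le1$. The function $t\mapsto G_\alpha(\mu_t)$ is nondecreasing, concave and Lipschitz on $[0,1]$. For $t\in(0,1)$ it has the supergradient $(\pi-\mu)(R^\zeta)$, where $\zeta$ is the optimal policy for $\mu_t/s_t$. Lemma 4.1, applied to $t(\pi-\mu)/s_t\le\mu_t/s_t$, bounds this by

$$C(1+A_\alpha)\langle\pi\rangle\|\pi-\mu\|^\theta\,t^{\theta-1}s_t^{1-\theta-1/\gamma}.$$

The last factor is at most one by (6). Integrate over $t$. $\square$

**Lemma 4.2.** $\sup_{1/2\le\alpha<1}A_\alpha<\infty$.

**Proof.** Let $x_\alpha\in B$ attain $m_\alpha$. Let $\zeta^y$ be the continuation, after the first observation $y$, of the optimal policy for $\delta_{x_\alpha}$. Under that policy,

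$$E\big[J_\alpha^{\zeta^{Y_1}}(X_1)\big]\le m_\alpha/\alpha\le m_\alpha+2,\qquad E[v(X_1)]\le2b.$$

Since $x_\alpha\in K$, it follows that

$$\int R^{\zeta^y}(z)\psi(z,y)\,\Lambda(dz,dy)\le4b.\tag{10}$$

Fix $u_0\in U$ and put $e_N(x)=\int(\varphi(x,u_0,\cdot)-N\psi)^+d\Lambda\le1$. These functions are continuous by Lemma 3.1, and decrease to zero because $\psi>0$. By Dini's theorem the convergence is uniform on compact sets.

Given $\pi\in\mathscr P_0$, write $f=f_{\pi,u_0}$ and $\pi_y=F(\pi,u_0,y)$. Define

$$\mu_y(dz)=(f\wedge N\psi)(z,y)\lambda_y(dz)/\bar f(y),$$

so that $\mu_y\le\pi_y$. By (10), $\int G_\alpha(\mu_y)\bar f\,d\eta\le4bN$. By convexity, $\int\|\pi_y-\mu_y\|\bar f\,d\eta\le\pi(e_N)$. Corollary 4.1 and Hölder's inequality give

$$\Phi G_\alpha(\pi,u_0)\le4bN+C(1+A_\alpha)(\pi(\mathscr V)+b)^{1/\gamma}\pi(e_N)^\theta .$$

Now run the constant control $u_0$ from $\pi$, and let $M=\pi(\mathscr V)$. For every $n$ we have $V_\alpha(\pi)\le n+1+EV_\alpha(\pi_{n+1})$. Applying the last display to $\pi_n$ and using Hölder's inequality again,

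$$G_\alpha(\pi)\le\langle\pi\rangle+n+1+4bN+C(1+A_\alpha)\big(M+b(n+1)\big)^{1/\gamma}\big(Ee_N(X_n)\big)^\theta .\tag{11}$$

It remains to choose $n$ and $N$. Fix $\varepsilon\in(0,1)$ and put $n_0=\lceil\langle\pi\rangle/\varepsilon\rceil$. Since $\gamma>1$, there is $M_\varepsilon$ such that $n_0\le M$ whenever $M\ge M_\varepsilon$.

If $M\ge M_\varepsilon$, then by (7) the expected number of $j<n_0$ with $X_j\notin K_\varepsilon$ is at most $E\tau+\varepsilon n_0\le2\varepsilon n_0$. Choose $n<n_0$ with $P(X_n\notin K_\varepsilon)\le2\varepsilon$. If $M<M_\varepsilon$, choose $n=0$. In both cases

$$n+1\le\min\{M,\,2\langle\pi\rangle/\varepsilon\},\qquad P(X_n\notin K')\le2\varepsilon,$$

where $K'=K_\varepsilon\cup\{\mathscr V\le M_\varepsilon/\varepsilon\}$ is compact. Choose $N=N(\varepsilon)$ with $e_N\le\varepsilon$ on $K'$. Dividing (11) by $\langle\pi\rangle$ and taking the supremum gives

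$$A_\alpha\le1+2/\varepsilon+4bN(\varepsilon)+C(1+A_\alpha)\varepsilon^\theta,$$

with $C$ independent of $\varepsilon$. Since $A_\alpha$ is finite, it suffices to take $C\varepsilon^\theta\le\frac12$. $\square$

**Corollary 4.2.** *For $\alpha\in[\frac12,1)$ and $\pi,\pi'\in\mathscr P_0$,*

$$|\bar V_\alpha(\pi)|\le C\langle\pi\rangle,\qquad|\bar V_\alpha(\pi)-\bar V_\alpha(\pi')|\le C(\langle\pi\rangle+\langle\pi'\rangle)\|\pi-\pi'\|^\theta .\tag{12}$$

*For each $M$, the family $\{\Phi\bar V_\alpha\}$ is equicontinuous on $\mathscr K_M\times U$, and $\{\bar V_\alpha\}$ is equicontinuous on $\mathscr K_M$.*

**Proof.** The first bound follows from Lemma 4.2. For the second, apply Corollary 4.1 to $\pi$ and to $\pi'$ with $\mu=\pi\wedge\pi'$, and use

$$|\pi(v)-\pi'(v)|\le(\langle\pi\rangle+\langle\pi'\rangle)\|\pi-\pi'\|^{1-1/\gamma}.$$

Next insert (12) in (4). By (2), (3) and Hölder's inequality, for $\pi,\pi'\in\mathscr K_M$,

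$$|\Phi\bar V_\alpha(\pi,u)-\Phi\bar V_\alpha(\pi',u')|\le C(M+b)^{1/\gamma}\|f_{\pi,u}-f_{\pi',u'}\|_1^\theta .$$

Lemma 3.1, compactness of $\mathscr K_M\times U$ and (5) finish the proof. $\square$

We can now pass to the limit and obtain the dynamic programming equation

$$V^*(\pi)=\min_u\big[\bar k(\pi,u)-\beta+\Phi V^*(\pi,u)\big],\qquad\pi\in\mathscr P_0 .\tag{13}$$

**Theorem 4.1.** *Assume (A1), and (A2) with $\gamma>(1+\sqrt5)/2$.*

(i) *Equation (13) has a solution $(V^*,\beta)$ such that $V^*$ is concave, is weakly continuous on each $\mathscr K_M$, and satisfies (12) for every $0<\theta<\theta(\gamma)$. For every initial law in $\mathscr P(S)$, $\beta$ is the infimum of (1) over admissible controls.*

(ii) *There is a Borel map $u^*:\mathscr P_0\to U$ attaining the minimum in (13). For any such map, $Z_n=u^*(\pi_n)$ is optimal from every initial law in $\mathscr P_0$.*

(iii) *If $(\pi_n,Z_n)$ is a stationary controlled chain on $\mathscr P_0\times U$ with kernel $\Phi$ and $E\bar k(\pi_0,Z_0)=\beta$, then $Z_n$ attains the minimum in (13) at $\pi_n$ almost surely.*

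**Proof.** By Corollary 4.2, the Arzelà–Ascoli theorem and a diagonal argument, there are $\alpha_j\to1$ such that $(1-\alpha_j)m_{\alpha_j}\to\beta$ and $\bar V_{\alpha_j}\to V^*$ uniformly on each $\mathscr K_M$. The limit inherits concavity and (12). Dominated convergence gives $\Phi\bar V_{\alpha_j}(\pi,u)\to\Phi V^*(\pi,u)$, and equicontinuity makes this uniform in $u$. Thus (5) yields (13).

The function $D=\bar k-\beta+\Phi V^*-V^*$ is nonnegative, and is continuous on each compact set $\mathscr K_M\times U$. It therefore has a Borel minimizer on each $\mathscr K_M$, and these can be pieced together into $u^*$.

For $\pi_0\in\mathscr P_0$ and any admissible control,

$$\sum_{m<n}E\big[\bar k(\pi_m,Z_m)-\beta-D(\pi_m,Z_m)\big]=V^*(\pi_0)-EV^*(\pi_n).\tag{14}$$

The right side is $o(n)$, since $E|V^*(\pi_n)|\le C(\pi_0(\mathscr V)+bn)^{1/\gamma}$. Hence (1) is at least $\beta$, with equality under $u^*$. For fixed control kernels, (1) is 1-Lipschitz in the initial law for $\|\cdot\|$, and so is its infimum. Since $\mathscr P_0$ is dense for this norm, the infimum is $\beta$ on all of $\mathscr P(S)$.

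For (iii), apply (14) conditionally on $\pi_0$. The bounded variables

$$\frac1n\sum_{m<n}E\big[(D\wedge1)(\pi_m,Z_m)-\bar k(\pi_m,Z_m)+\beta\ \big|\ \pi_0\big]$$

have nonpositive upper limit almost surely. Each has expectation $E(D\wedge1)(\pi_0,Z_0)$. By Fatou's lemma this expectation is zero. $\square$

**Remark.** Borkar and Budhiraja (2004) state continuity on all of $\mathscr P_0$. For the vanishing discount limit and the weak topology, a restriction such as ours is necessary. Take $X_{n+1}=X_n/2+\xi_{n+1}$ with Gaussian noise and $k(x,u)=|x|\wedge1$. Then $V^*(\pi)=\pi(h)$ for an unbounded solution $h$ of Poisson's equation, and this is not weakly continuous on $\mathscr P_0$.

## 5. Sharpness of the exponents

In the following example the control only guesses a feature of the hidden state. Fix $g>1$ and a small $\varepsilon>0$. Constants implicit in $O(\varepsilon)$ depend only on $g$. Put

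$$y_j=\lceil2^{j(g+1)/g}\rceil,\qquad W=\{0,y_0,y_1,\dots\},\qquad\eta(y_j)=\varepsilon2^{-j(g+1)},$$

with the remaining mass at $0$. Then $\eta$ has mean $O(\varepsilon)$ and finite moments of all orders below $g$. For $2^j\le t<2^{j+1}$, let $w_t=y_j$ and $q_t=\eta(y_j)$. Note that $\sum_{t\ge1}q_t\le2\varepsilon$.

The state space $S$ consists of an *idle* state $0$, *busy* states $d\ge1$, and *delay* states $(d,w)$ with $d\ge1$ and $w\in W$. Write $d(i)$ for the clock of state $i$ and $w(i)$ for its stored symbol, each taken to be zero when absent. A *regular move* is as follows.

- From $0$, output $Y\sim\eta$ and go to the state $Y$.
- From a busy state $d$, output $Y\sim\eta$ and go to $d-1$.
- From $(d,w)$ with $d\ge2$, output $Y\sim\eta$ and go to $(d-1,w)$.
- From $(1,w)$, output $w$ and go to $0$.

With probability $\varepsilon2^{-d(i)}$, the regular move from $i$ is replaced by a *restart*. This outputs $Y\sim\eta$ and independently draws the next state from

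$$\nu(0)=\tfrac13,\qquad\nu(d)=\tfrac132^{-d},\qquad\nu(d,w)=\tfrac132^{-d}\eta(w).$$

Thus (A1) holds with $\Lambda=\nu\times\eta$. Let $U=\{0,1\}$ and $k(i,u)=|u-\chi(i)|$, where $\chi$ is the indicator of the busy states.

Take $B=\{0\}$. From $i\ne0$ the chain reaches $0$ in $d(i)$ steps unless a restart intervenes, which has probability at most $\varepsilon$. Minkowski's inequality gives

$$(E_i\tau^\gamma)^{1/\gamma}\le d(i)+\nu(d^\gamma)^{1/\gamma}\sum_{l\ge1}\varepsilon^{l/\gamma},\qquad i\neq0,\quad\gamma\ge1.$$

For $i=0$, condition on the first step. It follows that (A2) holds for each $1<\gamma<g$, with

$$\mathscr V(i)=C\big(1+d(i)^\gamma+\log(1+w(i))\big).$$

Taking $\gamma=1$ and decomposing at the last visit to $0$, we also get

$$E_{(t,w)}\tau\le2t,\qquad P_0(X_n\ne0)\le E_0\tau-1=O(\varepsilon).\tag{15}$$

Realize the chain using independent uniform variables to decide restarts, independent proposals $\xi_n\sim\nu$, and fresh symbols of law $\eta$. Let $\mathscr H$ be generated by $X_0$, the uniform variables, and the proposals with their stored symbols erased. A symbol affects neither clocks nor outputs before it is output, and it is output at most once. Hence:

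**(★)** Given $\mathscr H$, the $Y_n$ are independent with law $\eta$, except that $Y_t=w$ if $X_0=(t,w)$ and the first $t$ moves are regular. A symbol stored at time $n$ that came from a restart has law $\eta$ given $\mathscr H$ and $Y_1,\dots,Y_n$.

For a nonempty set $\mathscr T$ of positive integers, let $q=\sum_{t\in\mathscr T}q_t$ and

$$\pi^{\mathscr T}=(1-q)\delta_0+q\mu,\qquad q\mu=\sum_{t\in\mathscr T}q_t\delta_{(t,w_t)} .$$

Since $\gamma<g$, all the laws $\pi^{\mathscr T}$ lie in a single $\mathscr K_M$. Start the chain from $\pi^{\mathscr T}$. Let $\pi'_n$ be the filter of an observer who is also told whether $X_0=0$, and put $\hat k=\min_u\bar k(\cdot,u)$. By concavity, $E[\hat k(\pi'_n)\mid\mathscr Y_n]\le\hat k(\pi_n)$. Set $\Delta_n=E[\hat k(\pi_n)-\hat k(\pi'_n)]\ge0$.

**Lemma 5.1.** *If $\varepsilon$ is small enough, then $\sum_n\Delta_n\ge\frac12\sum_{t\in\mathscr T}q_tw_t$ for every $\mathscr T$.*

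**Proof.** Let $T$ be the first $t\in\mathscr T$ with $Y_t=w_t$. Fix $n$, and let $Z$ be a best guess of $\chi(X_n)$ based on $Y_1,\dots,Y_n$. The informed observer can use the guess $Z'$ that equals $1_{\{X_0=0\}}$ on $\{T\le n<T+w_T\}$ and equals $Z$ elsewhere.

Fix $t\in\mathscr T$ with $t\le n<t+w_t$. Then

$$P_0(Y_t=w_t,\ \chi(X_n)=0)=O(\varepsilon)q_t,\qquad P_{(t,w_t)}(\chi(X_n)=1)=O(\varepsilon).\tag{16}$$

The first event requires either $X_{t-1}\ne0$, or uniform variables that force a restart at step $t$ or during the ensuing busy period of length $w_t$. These possibilities have probability $O(\varepsilon)$ by (15), and are independent of $Y_t$ by (★). For the second estimate, $X_t=0$ with probability at least $1-\varepsilon$, and (15) applies afterwards.

Also, (★) gives $P(X_0\notin\{0,(t,w_t)\},\ Y_t=w_t)\le2\varepsilon q_t$. Therefore

$$P(Z'\ne\chi(X_n),\ T=t)=O(\varepsilon)q_t .$$

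Let $Q_t$ be the law of an i.i.d. $\eta$-sequence whose $t$th entry is replaced by $w_t$. Then $Q_t(T=t)\ge1-2\varepsilon$. By (★) and (16),

$$\begin{aligned}P(Z\ne\chi(X_n),\ T=t)&\ge(1-q)q_tQ_t(Z=0,T=t)+(1-\varepsilon)q_tQ_t(Z=1,T=t)-O(\varepsilon)q_t\\&\ge(1-O(\varepsilon))q_t .\end{aligned}$$

Hence $\Delta_n\ge\frac12\sum_{t\in\mathscr T}q_t1_{\{t\le n<t+w_t\}}$. Sum over $n$. $\square$

**Theorem 5.1.** (i) *For $1<\gamma<\gamma_0$ there is a model satisfying (A1) and (A2) in which (13) has no Borel solution with $\sup_{\pi\in\mathscr P_0}|V^*(\pi)|/\pi(\mathscr V)<\infty$.*

(ii) *For $1<\gamma<\gamma_0$ there is a model on $\mathbb R$ satisfying (A1) and (A2) in which $V_\alpha(\delta_0)-V_\alpha(\delta_1)\to\infty$ as $\alpha\to1$. It has a bounded continuous positive density with respect to Lebesgue measure times $\eta$. It also satisfies the likelihood ratio condition (5) and the first Liapunov condition (8) of Borkar and Budhiraja (2004).*

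(iii) *For $\gamma\ge\gamma_0$ and $\theta>\theta(\gamma)$ there is a model satisfying (A1) and (A2) in which the second bound in (12) holds for no constant independent of $\alpha$.*

**Proof.** The control does not affect the dynamics, so

$$V_\alpha(\pi^{\mathscr T})-(1-q)V_\alpha(\delta_0)-qV_\alpha(\mu)=\sum_n\alpha^n\Delta_n .$$

Lemmas 3.2 and 5.1, with (15), give

$$\liminf_{\alpha\to1}\big[V_\alpha(\pi^{\mathscr T})-V_\alpha(\delta_0)\big]\ge\frac12\sum_{t\in\mathscr T}q_tw_t-2\sum_{t\in\mathscr T}q_tt .\tag{17}$$

On the block $\mathscr T_j=\{t:2^j\le t<2^{j+1}\}$,

$$\sum q_t=\varepsilon2^{-jg},\qquad\sum q_tw_t\ge\varepsilon2^{-jg\theta(g)},\qquad\sum q_tt\le2\varepsilon2^{-j(g-1)} .\tag{18}$$

*Part (iii).* Choose $g>\gamma$ with $\theta(g)<\theta$. For $\mathscr T=\mathscr T_j$ and large $j$, the right side of (17) is at least a fixed positive multiple of $\|\pi^{\mathscr T_j}-\delta_0\|^{\theta(g)}$. These distances tend to zero, which proves the claim.

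From now on take $g=\gamma_0$ and $\mathscr T=\{1,2,\dots\}$. Since $\theta(\gamma_0)=0$, (18) shows that $\sum_n\Delta_n=\infty$ and that the right side of (17) is infinite.

*Part (i).* Suppose $V^*$ solves (13) and $|V^*(\pi)|\le C_*\pi(\mathscr V)$. Let $\varrho\ge N$ be a bounded stopping time of the observations. Optional stopping from the three laws $\pi^{\mathscr T},\delta_0,\mu$ gives

$$V^*(\pi^{\mathscr T})-(1-q)V^*(\delta_0)-qV^*(\mu)\ge\sum_{n<N}\Delta_n-2C_*E\mathscr V(X_\varrho).$$

We obtain a contradiction by choosing $\varrho$ so that $E\mathscr V(X_\varrho)$ is bounded independently of $N$.

The initial states $0$ and $(t,w_t)$ give the same law to $Y_1,\dots,Y_{t-1}$. Thus $P(X_0=(t,w_t)\mid\mathscr Y_{t-1})\le2q_t$, and by (★) the conditional law of $Y_t$ given $\mathscr Y_{t-1}$ is at most $3\eta$. Put

$$D_0=0,\qquad D_n=\max(D_{n-1}-1,Y_n),\qquad\varrho_0=\min\{n\ge N:D_n=0\}.$$

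For small $\varepsilon$, $D_n$ has drift at most $-\frac12$ when positive. Hence $E\varrho_0<\infty$, and so $E\sum_{n\le\varrho_0}Y_n^\gamma<\infty$. By dominated convergence, $\varrho=\varrho_0\wedge N'$ satisfies $ED_\varrho^\gamma\le1$ for large $N'$.

A clock is set initially, by an output, or by a restart. Therefore

$$d(X_n)\le\max\{d(X_0),D_n,D'_n\},\qquad D'_n=\max_{s\le n}(d(\xi_s)-n+s)^+ .$$

The geometric tail of $\nu$ gives $\sup_nE(D'_n)^\gamma<\infty$. By (★), the process $D'$ is independent of the observations, and hence of $\varrho$. Again by (★),

$$E\log(1+w(X_\varrho))\le E\log(1+w(X_0))+\int\log(1+y)\,\eta(dy).$$

This bounds $E\mathscr V(X_\varrho)$ as required.

*Part (ii).* We represent the same model on $\mathbb R$. Enumerate the pairs $(i,y)\in S\times W$, beginning with $i=y=0$. Assign them consecutive closed intervals $I_{i,y}$ of length $2/\eta(y)$, separated by unit gaps, the first starting at $1$. Let $\rho_{i,y}\le\eta(y)$ be the triangular probability density on $I_{i,y}$.

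Define even continuous maps $a:\mathbb R\to\mathscr P(S)$ and $h:\mathbb R\to[0,\infty)$ as follows. On $I_{i,y}$, let $a=\delta_i$ and $h=\log(1+y)$. Interpolate linearly across the gaps. On $[0,1]$, let $h=0$ and

$$a(x)=\delta_0+\sum_tq_t\Big(1-\frac{x}{\nu(t,w_t)}\Big)^+\big(\delta_{(t,w_t)}-\delta_0\big).$$

Thus $a(0)=\pi^{\mathscr T}$ and $a(1)=\delta_0$. Write $a_i(x)$ for the mass of $a(x)$ at $i$.

Choose a continuous $\rho_0$ with $0<\rho_0\le\frac1{12}$, $\int h\rho_0\le1$ and $\int a_i\rho_0\le\nu(i)$ for all $i$. This is possible: the interval $[-1,1]$ contributes at most $\nu(i)/2$, and every bounded set outside it involves finitely many $i$, so sufficiently fast decay suffices. Then

$$\rho_*=\rho_0+\sum_i\Big(\nu(i)-\int a_i\rho_0\Big)\rho_{i,0}$$

is a bounded continuous positive probability density with $\int a\rho_*=\nu$ and $\int h\rho_*\le1$.

From $x\in\mathbb R$, draw a label $i\sim a(x)$ and make a move of the discrete chain. After a regular move to $i'$ with output $y$, draw the next position from $\rho_{i',y}$. After a restart, draw it from $\rho_*$. Use the cost $\sum_ia_i(x)k(i,u)$. The labels and outputs form the discrete model, so the new value at $\delta_x$ is the old value at $a(x)$. The divergence now follows from (17).

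It remains to check the hypotheses. The density $\varphi$ with respect to Lebesgue measure times $\eta$ is continuous and positive, and is bounded by $1+\sup\rho_*$. The likelihood ratio $\varphi/\int\varphi\,d\eta$ is at most $1/\eta(y)$, and $E_x[\eta(Y_1)^{-1/2}]<\infty$. This gives the likelihood ratio condition. The continuous function

$$V_1(x)=\sum_ia_i(x)\big(d(i)+\log(1+w(i))\big)+h(x)$$

tends to infinity. Inspection of the moves bounds its drift by $O(\varepsilon)-(1-a_0(x))-h(x)$, which is at most $-\frac12$ off a compact set. This gives the first Liapunov condition.

Finally, replacing $d(i)$ by $1+d(i)^\gamma$ in $V_1$ gives a function whose drift is bounded above. A multiple of it satisfies (A2) with $B=I_{0,0}$. Indeed, the label excursions from $0$ have finite $\gamma$th moment, and each visit of the label to $0$ is followed by a position in $I_{0,0}$ with probability $1-O(\varepsilon)$. $\square$

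**Remark.** Part (ii) conflicts with the first moment bound on renormalized values that Section 3 of Borkar and Budhiraja (2004) recalls from Borkar (2003). That bound uses the assertion that two copies driven by a common control have equal expected costs after coupling. The difficulty appears to be that the control continues to respond to the observations of only one copy. We do not know whether (13) is always solvable when (A1) and (A2) hold with $\gamma=\gamma_0$.

## Appendix A

We prove Lemma 3.3. Fix a policy, an initial law $\pi\in\mathscr P_0$ and an integer $N$. Put

$$M=\pi(\mathscr V),\qquad\sigma_N=\sigma\wedge N,\qquad H=1+E[\sigma_N]/M,\qquad Q=\sigma_N+\max_{n\le\sigma_N}\langle\pi_n\rangle .$$

Let $\tau_0=0$, and let $\tau_1<\tau_2<\cdots$ be the times $n\ge1$ with $X_n\in B$. Call the intervals $[\tau_i,\tau_{i+1})$ *excursions*. For a parameter $a\ge e$, set

$$L=\big\lceil\langle\pi\rangle a^{1/(\gamma+1)}\big\rceil,\qquad\ell=\frac{cL}{8\log a}.$$

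Divide time into blocks $[jL,(j+1)L)$. Call a block *good* if the sum of $\pi_n(B)$ over it is at least $2cL$. Let $T$ be the right endpoint of the first good block. It is a $\mathscr Y_n$-stopping time.

*Step 1: the mean of $T$.* Let $T'=T\wedge jL$. Cover $[0,T')$ by the excursions that begin before $T'$. By (2), and since $\{n<T'\}\in\mathscr Y_n$,

$$ET'\le\langle\pi\rangle+bE\sum_{n<T'}1_B(X_n)=\langle\pi\rangle+bE\sum_{n<T'}\pi_n(B)\le\langle\pi\rangle+b(2cET'+L).$$

As $2bc=\frac12$, letting $j\to\infty$ gives

$$ET\le2\langle\pi\rangle+2bL\le CL.\tag{A.1}$$

The same argument applied to continuations gives

$$E[T-n\mid\mathscr Y_n]\le2\langle\pi_n\rangle+2bL\quad\text{on }\{T>n\},\text{ for }n\text{ a multiple of }L.\tag{A.2}$$

*Step 2: the filter up to $T$.* Let $\mathscr A=\{\max_{n\le T}\pi_n(\mathscr V)\le Ma\}$. Optional stopping for $\pi_n(\mathscr V)-bn$, together with (A.1), gives

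$$P(\mathscr A^c)\le\frac{M+bET}{Ma}\le Ca^{-\gamma/(\gamma+1)} .\tag{A.3}$$

Let $n_1$ be the least multiple of $L$ exceeding $4(Ma)^{1/\gamma}+4bL$, so that $n_1\le C\langle\pi\rangle a^{1/\gamma}$. By (A.2) and Markov's inequality, $P(T>n+n_1\mid\mathscr Y_n)\le\frac12$ on $\{T>n,\ \pi_n(\mathscr V)\le Ma\}$ whenever $n$ is a multiple of $n_1$. Hence $P(\mathscr A,\ T>in_1)\le2^{-i}$. Taking $i=\lceil\log_2a\rceil$,

$$P\big(\mathscr A,\ T>C\langle\pi\rangle a^{1/\gamma}\log a\big)\le1/a.\tag{A.4}$$

*Step 3: the probability that $\sigma_N\ge T$.* Let $\mathscr L$ be the event that some excursion with $\tau_i\le\sigma_N$ is longer than $\ell$. We have $\{\tau_i\le\sigma_N\}\in\mathscr F_{\tau_i}$, and at most $\sigma_N$ indices $i\ge1$ satisfy this inequality. Thus (2) gives

$$P(\mathscr L)\le(M+bE\sigma_N)\ell^{-\gamma}\le CH(\log a)^\gamma a^{-\gamma/(\gamma+1)} .\tag{A.5}$$

For each block $j$, define two events.

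- $\mathscr C_j$: the block contains at least $cL/2$ trials, and all of them fail.
- $\mathscr D_j$: $\ \sum_{i=1}^L(N_i\wedge\ell)\ge cL/4$, where $N_1,\dots,N_L$ are the times spent outside $K$ by the first $L$ excursions beginning at or after $\max(jL,1)$.

By (8), $P(\mathscr C_j\mid\mathscr F_{jL})\le(1-\bar\psi)^{cL/2}\le C/a$.

By (7), each $N_i$ has conditional mean at most $c/16$ at the start of its excursion. Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $e^{(N_i\wedge\ell)/\ell}$ is at most $e^{c/(8\ell)}$. The exponential Markov inequality gives

$$P(\mathscr D_j\mid\mathscr F_{jL})\le e^{-cL/(8\ell)}=1/a .$$

Suppose that $\sigma_N\ge T$ and $\mathscr L$ does not occur, and let $j$ be the first good block. It contains at least $cL$ times with $\pi_n(B)\ge c$, and all its trials fail. So either $\mathscr C_j$ occurs, or $X_n\notin K$ for at least $cL/2$ times in the block.

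In the latter case, at most $\ell\le cL/4$ of those times precede the first $\tau_i\ge\max(jL,1)$. The others belong to excursions that begin in the block. There are at most $L$ such excursions, each of length at most $\ell$, so $\mathscr D_j$ occurs. Consequently, by (A.1),

$$P(\sigma_N\ge T,\ \mathscr L^c)\le\sum_jP\big(T>jL,\ \mathscr C_j\cup\mathscr D_j\big)\le\frac Ca\cdot\frac{ET}{L}\le\frac Ca .\tag{A.6}$$

*Step 4: conclusion.* Combining (A.3)–(A.6),

$$P\big(Q>C\langle\pi\rangle a^{1/\gamma}\log a\big)\le CH(\log a)^\gamma a^{-\gamma/(\gamma+1)},\qquad a\ge e .$$

By (6), $r/\gamma<\gamma/(\gamma+1)$. Summing over dyadic values of $a$ therefore gives

$$E\big[(Q/\langle\pi\rangle)^r\big]\le CH .$$

In particular, $x=\|Q/\langle\pi\rangle\|_r$ is finite. Since $M\ge\langle\pi\rangle$ and $\sigma_N\le Q$, we have $H\le1+x$. Thus $x^r\le C(1+x)$, and $r>1$ forces $x\le C$, uniformly in $N$, $\pi$ and the policy. Monotone convergence as $N\to\infty$ completes the proof. $\square$

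## References

Bertsekas, D.P., Shreve, S.E., 1978. Stochastic Optimal Control: The Discrete-Time Case. Academic Press, New York.

Borkar, V.S., 2000. Average cost dynamic programming equations for controlled Markov chains with partial observations. SIAM J. Control Optim. 39, 673–681.

Borkar, V.S., 2003. Dynamic programming for ergodic control with partial observations. Stochastic Process. Appl. 103, 293–310.

Borkar, V.S., 2007. Dynamic programming for ergodic control of Markov chains under partial observations: a correction. SIAM J. Control Optim. 45, 2299–2304.

Borkar, V.S., Budhiraja, A., 2004. A further remark on dynamic programming for partially observed Markov processes. Stochastic Process. Appl. 112, 79–93.

Demirci, Y.E., Kara, A.D., Yüksel, S., 2024. Average cost optimality of partially observed MDPs: contraction of nonlinear filters and existence of optimal solutions and approximations. SIAM J. Control Optim. 62, 2859–2883.

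Hsu, S.-P., 2026. Coupled projective accessibility for average-cost POMDPs. Preprint, arXiv:2612.09528.

Hsu, S.-P., Chuang, D.-M., Arapostathis, A., 2006. On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. Systems Control Lett. 55, 165–173.

Jarner, S.F., Roberts, G.O., 2002. Polynomial convergence rates of Markov chains. Ann. Appl. Probab. 12, 224–247.

Kara, A.D., Saldi, N., Yüksel, S., 2019. Weak Feller property of non-linear filters. Systems Control Lett. 134, 104512.

Meyn, S.P., Tweedie, R.L., 1993. Markov Chains and Stochastic Stability. Springer, London.

Platzman, L.K., 1980. Optimal infinite-horizon undiscounted control of finite probabilistic systems. SIAM J. Control Optim. 18, 362–380.

Runggaldier, W.J., Stettner, L., 1994. Approximations of Discrete Time Partially Observed Control Problems. Giardini, Pisa.

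Stettner, L., 2019. Long run control with degenerate observation. SIAM J. Control Optim. 57, 880–899.
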